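# Optimal Transfer Exponents for the Encoder and Predictor of Bidirectional World Models under Analytic Physical Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent world model trained on a narrow range of a physical parameter is often tested far outside that range. We determine how much of its accuracy must survive, with no assumption on how the network depends on the parameter. We consider any deterministic, invertible, real-analytic family of dynamics. We assume that the model has Lipschitz forward and backward predictors and that the training states cover the relevant region of state space.

The encoder then transfers at a linear rate. If the root-mean-square error on an arbitrarily small open set of parameters or actions is $\varepsilon$, then at every other value the frozen encoder admits a Lipschitz predictor with error $O(\varepsilon)$. The encoder may be lossy and discontinuous, and the constant depends neither on it nor on the latent dimension.

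Finding such a predictor without new transitions is strictly harder. Suppose that the parameter is scalar, the encoder is Lipschitz, the error is at most $\varepsilon$ at each training value, and the law's sensitivity to the parameter extends to a given complex ellipse. The optimal zero-shot exponent is then the harmonic measure $\omega<1$ of the training range. A rule built from compositions of the trained predictors has error $O(\varepsilon^{\omega'})$ for every $\omega'<\omega$, and no rule improves on $\varepsilon^\omega$ for all such laws.

Counterexamples show that encoder transfer can fail without backward prediction, with surplus context, or without analyticity.

## 1 Introduction

A world model is most useful when it remains valid after the physics changes. Liu et al. [2026] test this with Semigroup-JEPA (SG-JEPA), which they train on a narrow band of gravity values and evaluate on a much wider one. By freezing encoders and fitting fresh predictors, they trace most of its advantage to the encoder.

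Their theory uses linear features and assumes that the learned predictor depends on gravity through the same finite basis as the true law. A neural predictor need not satisfy this assumption, and outside the band it can behave arbitrarily. They name nonlinear dynamics, vector parameters and actions as open directions. We address the question behind these directions:

> *If nothing constrains how a network depends on the physical parameter, what does a small loss on a narrow band imply outside that band, for the encoder and for the predictor?*

We answer it for deterministic, invertible, analytic laws, with Lipschitz prediction in both time directions and adequate coverage of states. The two components obey different rates.

For the encoder, error $\varepsilon$ on the band implies that error $O(\varepsilon)$ is attainable at any other parameter value (Theorem 3.1). This holds for every measurable encoder and any finite number of parameters and action coordinates. It uses no symmetry of the law.

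For the predictor, with a scalar parameter and a Lipschitz encoder, the best worst-case zero-shot error is $\varepsilon^{\omega}$ up to an arbitrarily small loss in the exponent (Theorem 3.3). Here $\varepsilon$ bounds the error at each training value, and $\omega<1$ is determined by the band, the target and the law's domain of analyticity. The exponent is the same as if the physical state were observed directly.

Both upper bounds come from one operation: step backward under one training law, then forward under another. Repeating this operation reaches laws that were never seen.

**Related work.** Wang et al. [2026] obtain parameter transfer when the form of the parameter dependence is supplied to the model. Serrano et al. [2026] extrapolate empirically by composing learned operators, choosing the composition from observed test frames. Our rule also uses composition, but it needs no test transitions and works through an unknown encoder. Identifiability results for JEPAs ask when the encoder recovers the state [Klindt et al., 2026; Zhang et al., 2026], whereas we allow it to discard state. Joint forward and backward latent prediction appears in Azencot et al. [2020].

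The qualitative idea behind Theorem 3.1 comes from geometric control. The orbits of an analytic system are determined by a small open set of inputs [Sussmann, 1973; Jakubczyk and Sontag, 1990], and applying this to pairs of states gives a zero-error version of the theorem. Our Lemma A.2 is modeled on the charts for singular foliations of Androulidakis and Skandalis [2009]. The new content is a linear, mean-square bound that is uniform over all encoders.

The exponent $\omega$ is known for extrapolating a directly observed analytic function [Demanet and Townsend, 2019], and our lower bound adapts that classical obstruction. The corresponding upper bound does not apply here, because an encoded trajectory need not be analytic, or even differentiable, in the parameter. Our upper bound borrows the order-raising compositions of Suzuki [1990] and Yoshida [1990] and the idea of residual minimization [Baird, 1995].

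## 2 Problem Setting

### 2.1 Physical laws

Let $M\subset\mathbb R^n$ be an open set of states and $G\subset\mathbb R^{d_g}$ an open convex set of parameters. An **analytic law** is a real-analytic map $(g,x)\mapsto\Phi_g(x)$ such that each $\Phi_g$ is a diffeomorphism of $M$. The inverse is then jointly analytic as well.

The time-one map of any analytic differential equation with complete solutions is an example. This allows articulated arms, damping, softened many-body forces and analytic penalty contact, with angles lifted to real coordinates. The vector $g$ may contain gravity, masses, stiffnesses and the action applied during a frame.

### 2.2 World model and training error

Training uses parameters in a nonempty open **band** $I\subset G$ and states in an open set $\Omega\subset M$. A **bidirectional model** consists of:

- a Borel encoder $e:M\to\mathbb R^{d}$, shared by all $g$, which includes the rendering of the state;
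- forward and backward predictors $F_g,B_g:\mathbb R^d\to\mathbb R^d$ for $g\in I$, which are $L$-Lipschitz for some $L\ge1$ and merely Borel in $g$.

The error on one transition is
$$
r(x,g)=|F_g(e(x))-e(\Phi_gx)|+|B_g(e(\Phi_gx))-e(x)|.
$$
We use its total and its worst case over the band:
$$
\varepsilon=\|r\|_{L^2(\Omega\times I)},\qquad \varepsilon_\infty=\sup_{g\in I}\|r(\cdot,g)\|_{L^2(\Omega)} .
$$

If the training density is bounded below on $\Omega\times I$, then $\varepsilon^2$ is at most a constant times the sum of the forward and backward mean-square losses. Rollout losses with positive weight on the first step control it too. If $F_g$ has an $L$-Lipschitz inverse, we may take $B_g=F_g^{-1}$, and the forward loss suffices.

Errors are measured in latent units. The results hold whichever regularizer fixes the latent scale.

## 3 Main Results

### 3.1 The encoder

**Theorem 3.1 (Linear transfer of the encoder).** *Let $\Phi$ be an analytic law. Let $Q\subset M$ be compact, and let $J\subset G$ be compact and convex and contain a point $g_0\in I$. Assume the state coverage condition*
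$$
\Phi_{g_0}^{-1}\Phi_g(x)\in\Omega\qquad\text{for all }x\in Q,\ g\in J. \tag{1}
$$
*There are constants $N$ and $C$, depending only on $(\Phi,I,J,Q,\Omega)$, with the following property. For every bidirectional model and every $g_\star\in J$, there is a $2L^N$-Lipschitz map $F_\star:\mathbb R^d\to\mathbb R^d$ such that*
$$
\|F_\star\circ e-e\circ\Phi_{g_\star}\|_{L^2(Q)}\le CL^N\varepsilon .
$$

Condition (1) says that each successor state that occurs for a parameter in $J$ also occurs as a successor in training. It places no lower limit on the width of the band.

In the terminology of Liu et al., approximate predictive closure on the band forces approximate predictive closure on all of $J$. Since $g$ may include actions, an encoder trained with small actions also supports prediction under large ones.

For reversible mechanics, the theorem applies to the usual forward-only architecture with two context frames. An example is the Verlet update $c_2=2c_1-c_0+f_g(c_1)$ with any analytic force $f_g$.

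**Corollary 3.2 (Forward-only training with two frames).** *In the setting of Theorem 3.1, let $\Omega$ and $I$ be relatively compact in $M$ and $G$. Suppose that states are pairs of configurations, with $\Phi_g(c_0,c_1)=(c_1,c_2)$ and $\Phi_g(c_2,c_1)=(c_1,c_0)$. Let $e_0$ be a Borel frame encoder, and let $p_g$ be $L_0$-Lipschitz two-frame predictors that are Borel in $g$. Let $\varepsilon_{\rm fw}$ be the $L^2$ norm of*
$$
p_g(e_0(c_0),e_0(c_1))-e_0(c_2)
$$
*over all $(c_0,c_1,g)$ with $g\in I$ for which $(c_0,c_1)$ or $(c_2,c_1)$ lies in $\Omega$. Then the conclusion of Theorem 3.1 holds for $e(c_0,c_1)=(e_0(c_0),e_0(c_1))$, with $L=\sqrt{1+L_0^2}$ and with $\varepsilon_{\rm fw}$ in place of $\varepsilon$.*

### 3.2 The predictor

Theorem 3.1 guarantees that a good predictor exists. We next ask how well it can be found with no transition at $g_\star$.

Let $g$ be scalar and normalize the band to $I=(-1,1)$. Fix $g_\star>1$ with $[-1,g_\star]\subset G$. Let $E_R$ be the open region bounded by the ellipse $\{(u+u^{-1})/2:|u|=R\}$. Set
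$$
\rho=g_\star+\sqrt{g_\star^2-1},\qquad \omega=1-\frac{\log\rho}{\log R}\qquad(R>\rho).
$$
Then $\omega\in(0,1)$ is the harmonic measure of the band in $E_R\setminus[-1,1]$, seen from $g_\star$.

Define the **sensitivity** of the law by $X_g=(\partial_g\Phi_g)\circ\Phi_g^{-1}$. Let $Q$ be a compact test set. Let $\nu$ be a reference distribution of states with bounded density and compact support $S\subset M$, and put
$$
S^+=\{\Phi_t\Phi_s^{-1}y:\ y\in S,\ s,t\in[0,g_\star]\}.
$$
We make two assumptions.

- **(Z1) Coverage.** The density of $\nu$ is bounded below by a positive constant near $\{\Phi_tx:x\in Q,\ 0\le t\le g_\star\}$, and $\Phi_a^{-1}(S^+)\subset\Omega$ for all $|a|\le1$.
- **(Z2) Analytic range.** The map $(g,x)\mapsto X_g(x)$ extends holomorphically from a neighborhood of $[-1,g_\star]\times S^+$ to a neighborhood of $E_R\times S^+$.

A **zero-shot rule** is a map that receives the predictors $(F_g,B_g)_{g\in I}$, the latent distribution $e_*\nu$, and a positive number $\bar\varepsilon\ge\varepsilon_\infty$. It returns a predictor $\widehat F$. It has no access to $\Phi$ or to physical coordinates.

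**Theorem 3.3 (The optimal zero-shot exponent).**

*(a) For every $\omega'<\omega$ there is a zero-shot rule, depending only on $(g_\star,R,\omega')$, with the following property. For every analytic law satisfying (Z1) and (Z2), and every bidirectional model whose encoder is also $L$-Lipschitz,*
$$
\|\widehat F\circ e-e\circ\Phi_{g_\star}\|_{L^2(Q)}\le C\,\bar\varepsilon^{\,\omega'}\qquad\text{whenever }\bar\varepsilon\le\varepsilon_0 .
$$
*The constants $C,\varepsilon_0>0$ depend on the model only through $L$.*

*(b) For every zero-shot rule there are an analytic law, a choice of $Q,\nu,\Omega$ satisfying (Z1) and (Z2), and a sequence of models with $L=1$, identity encoder and $\bar\varepsilon_k\to0$, on which the rule has error at least $c\,\bar\varepsilon_k^{\,\omega}$ for some $c>0$.*

> **Takeaway.** Under these assumptions, the frozen encoder always supports error $O(\bar\varepsilon)$ at the new law, while no zero-shot rule can guarantee an exponent above $\omega$. Refitting only the predictor on the new law closes this gap at the population level.

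## 4 Where Does the Transfer Come From?

**Compositions of training laws.** Define a **move** by $\Lambda(a,b)=\Phi_b\circ\Phi_a^{-1}$, and call a finite composition of moves a **word**. When its parameters lie in the band, the model can imitate a word by alternating $B_a$ and $F_b$.

No single word needs to reproduce the new law. Predictive closure, however, concerns only two states at a time: states with nearby latents should have successors with nearby latents. We may therefore choose a different word for each pair of states. Analyticity gives a uniform bound on the length of these words, so only boundedly many training errors accumulate.

A zero-shot rule knows neither the pair nor the law. Our rule therefore uses a single word for all states and all laws. This word must grow longer as the accuracy increases, and balancing its length against its accuracy produces $\omega$.

**The rollout horizon.** In free flight the word length is explicit. Let
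$$
T_g(y,v,c)=(y+v-g/2,\ v-g,\ \psi(c)),
$$
where $\psi$ is a bijection of the remaining coordinates. For $L>1$, write $[t]_L=(L^t-1)/(L-1)$.

**Proposition 4.1 (A $K$-step rollout widens the band by a factor $K$).** *Suppose that for $|g-\mu|\le\sigma$ and $1\le k\le K$, the iterates $F_g^{\circ k}$ and $B_g^{\circ k}$ are $L$-Lipschitz and predict $e\circ T_g^{k}$ and $e\circ T_g^{-k}$ within $\epsilon$ at every state. Put $\kappa=|g_\star-\mu|/(K\sigma)$. Then a composition of these iterates predicts $e\circ T_{g_\star}$ within $\epsilon[\kappa+5]_L$ at every state. For some $\psi$ and some such model, every predictor has worst-case error at least $\epsilon[\kappa]_L$.*

**The hypotheses.** Three features of Theorem 3.1 cannot simply be removed.

**Proposition 4.2 (Obstructions).** *In each of the following cases, some Lipschitz model has zero error at every state throughout the band, yet its encoder admits no predictor with zero mean-square error at some $g_\star$.*

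1. *The law is analytic, but only forward prediction is required.*
2. *The law is analytic and one frame contains the whole state, but the two predictors may read two frames. For any fixed context length allowed at test time, the failure occurs at some $g_\star$.*
3. *The model is bidirectional, but the law is only $C^\infty$.*

> **Takeaway.** The guarantee rests on one latent state that supports prediction in both time directions under every training law. In free flight, at equal uniform error and Lipschitz constant, $K$-step training acts like a band that is $K$ times wider.

## 5 Conclusion

For analytic invertible dynamics with adequate state coverage, accurate bidirectional prediction on any open band certifies the encoder at all other parameters and actions, at a linear rate. Under the additional assumptions of Theorem 3.3, the trained predictors also determine the new law, with optimal exponent $\omega$. These results give a nonlinear reason to expect transfer to reside in the encoder, as observed for SG-JEPA.

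**Limitations.** The results concern population errors and do not address optimization or finite samples. The constant $N$ comes from a finiteness argument and is not explicit in general. Rigid impacts and transition noise are not covered. Neither is the forward-only, 20-frame predictor of SG-JEPA itself, and Proposition 4.2 shows that each of those two design choices can void the guarantee.

## A Transfer of the encoder

This appendix proves Theorem 3.1 and Corollary 3.2. It uses three classical results.

- **Krull's intersection theorem** [Atiyah and Macdonald, 1969, Ch. 10]. The ring $\mathcal O_q$ of real-analytic germs at a point is Noetherian and local, with maximal ideal $\mathfrak m$. Hence every submodule $\mathcal N$ of a finite free module $\mathcal E$ satisfies $\mathcal N=\bigcap_k(\mathcal N+\mathfrak m^k\mathcal E)$.
- **Frisch's theorem** [Frisch, 1967]. The ring of germs of real-analytic functions along a closed cube is Noetherian.
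- **Kirszbraun's theorem** [Valentine, 1945]. A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.

In this appendix, $C$ denotes constants that do not depend on the model. We may assume $\varepsilon<\infty$.

### A.1 Setup: words acting on pairs

For a pair $q=(x,x')\in M^2$, let $\Delta(q)=|e(x)-e(x')|$. Maps of $M$ act on both entries of a pair. For a vector field $Z$, write $\widetilde Z(q)=(Z(x),Z(x'))$. For a scalar error function $f$, write $f(q)=f(x)+f(x')$.

The Lipschitz bounds give, for $g\in I$,
$$
\Delta(\Phi_gq)\le L\Delta(q)+r(q,g),\qquad \Delta(q)\le L\Delta(\Phi_gq)+r(q,g). \tag{2}
$$

For $s=(a_1,b_1,\dots,a_\ell,b_\ell)\in G^{2\ell}$, let
$$
w_s=\Lambda(a_\ell,b_\ell)\circ\dots\circ\Lambda(a_1,b_1).
$$
A move $\Lambda(a,b)$ applied to $y$ *uses* two transitions, with parameters $a$ and $b$. Both start at $\Phi_a^{-1}y$. For $s\in I^{2\ell}$, let $r_s(x)$ be the sum of $r$ over the $2\ell$ transitions used when $w_s$ is applied to $x$. Iterating (2) gives
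$$
\Delta(w_sq)\le L^{2\ell}\big(\Delta(q)+r_s(q)\big),\qquad
\Delta(q)\le L^{2\ell}\big(\Delta(w_sq)+r_s(q)\big). \tag{3}
$$

The **word fields** are
$$
Z_{i,s}=(Dw_s)^{-1}\partial_{s_i}w_s,
$$
where $\ell\ge1$, $s\in G^{2\ell}$, and $s_i$ is a scalar coordinate of $s$. Let $\mathcal M_q\subset\mathcal O_q^{2n}$ be the module generated by the germs of all the $\widetilde Z_{i,s}$.

A field is **admissible** if it is a real linear combination of word fields. For a smooth path of words, differentiating $w^{-1}\circ w=\mathrm{id}$ gives
$$
(\partial_tw)\circ w^{-1}=-(Dw^{-1})^{-1}\partial_t(w^{-1}).
$$
Since $\Lambda(a,b)^{-1}=\Lambda(b,a)$, the inverse of a word is a word. So the velocity field of a path of words is admissible. In particular, each field $X_g^i=(\partial_{g_i}\Phi_g)\circ\Phi_g^{-1}$ is admissible.

### A.2 One training word generates every direction

**Lemma A.1 (Membership continues analytically).** *Let $U$ be open and connected, and let $Z:U\times M^2\to\mathbb R^{2n}$ be analytic. Let $Y_1,\dots,Y_k$ generate a submodule $\mathcal N\subset\mathcal O_{q_0}^{2n}$. Suppose $Z(s,\cdot)\in\mathcal N$ for all $s$ in a nonempty open subset of $U$. Then this holds for all $s\in U$. Moreover, for each $s_0\in U$, we have $Z(s,q)=\sum_j\alpha_j(s,q)Y_j(q)$ near $(s_0,q_0)$ with analytic $\alpha_j$.*

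*Proof.* By Krull's theorem, membership in $\mathcal N$ is equivalent to a family of linear equations, each involving finitely many Taylor coefficients at $q_0$. Applied to $Z(s,\cdot)$, each equation is analytic in $s$, so it holds throughout $U$.

Differentiating these equations shows that every $s$-derivative of $Z$ at $s_0$ lies in $\mathcal N$. Thus every Taylor polynomial of $Z$ in $s-s_0$ lies in the $\mathcal O_{(s_0,q_0)}$-module generated by the $Y_j$. The remainders vanish to arbitrarily high order at $(s_0,q_0)$. Krull's theorem in the ring $\mathcal O_{(s_0,q_0)}$ places $Z$ in that module. ∎

Fix $g_0\in I$ and a compact set $P\subset M$ with $\Phi_{g_0}^{-1}(P)\subset\Omega$.

**Lemma A.2 (A generating word).** *There are an integer $\ell$ and a closed ball $\mathcal B\subset I^{2\ell}$, with center $s^0$, such that the following hold with $Y_j=\widetilde Z_{j,s^0}$.*

1. *For $s\in\mathcal B$, every transition used by $w_s$ from a point of $P$ starts in $\Omega$.*
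2. *The $Y_j$ generate $\mathcal M_q$ for every $q\in P^2$.*
3. *On $\mathcal B\times P^2$ we have $\widetilde Z_{i,s}(q)=\sum_j\mathbf A_{ij}(s,q)Y_j(q)$, where the matrix $\mathbf A$ is smooth and invertible.*

*Proof.* For each $\ell$, let $U_\ell\subset I^{2\ell}$ be the set of $s$ that have property 1. This set is open and contains $(g_0,\dots,g_0)$. By Lemma A.1 with $U=G^{2\ell}$, the word fields with parameters in the sets $U_\ell$ already generate every $\mathcal M_q$.

Cover $P^2$ by finitely many closed cubes in $M^2$. By Frisch's theorem, finitely many of these fields generate $\mathcal M_q$ for all $q\in P^2$. Suppose they come from the words $v_1,\dots,v_k$, and set
$$
w_{s^0}=v_k^{-1}\circ v_k\circ\dots\circ v_1^{-1}\circ v_1 .
$$
All parameters of this concatenation are treated as independent coordinates of $s$.

Each $v_j^{-1}$ retraces the transitions of $v_j$, so $s^0\in U_\ell$. At $s^0$, the part of the word applied before $v_j$ is the identity. The part applied after $v_j$ cancels in $(Dw)^{-1}\partial w$. Hence the word fields of $v_j$ are among the $Z_{i,s^0}$, which proves property 2.

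Lemma A.1 supplies analytic coefficients for $\widetilde Z_{i,s}$ near each $(s^0,q_0)$ with $q_0\in P^2$. A partition of unity in $q$ combines them into a smooth matrix $\mathbf A$. Since $\sum_j\mathbf A_{ij}(s^0,q)Y_j=Y_i$, we may replace $\mathbf A(s,q)$ by $\mathbf A(s,q)-\mathbf A(s^0,q)+\mathrm{Id}$. The new matrix is the identity at $s^0$. A small enough ball $\mathcal B$ now satisfies properties 1 and 3. ∎

### A.3 Transporting latent distances in mean square

A word chosen for a particular pair might pass through states where the model is poor. We avoid this by coupling two random words, each with a bounded density.

**Lemma A.3 (Short paths).** *There is a constant $\tau>0$, independent of the model, and a Borel function $\bar r:P\to[0,\infty]$ with $\|\bar r\|_{L^2(P)}\le C\varepsilon$, such that the following holds. If $\gamma:[t_0,t_1]\to P^2$ is absolutely continuous, with*
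$$
\dot\gamma=\sum_j\alpha_j(t)Y_j(\gamma),\qquad \int|\alpha|\,dt\le\tau,
$$
*then its endpoints $q_0,q_1$ satisfy*
$$
\Delta(q_1)\le L^{4\ell}\big(\Delta(q_0)+\bar r(q_0)+\bar r(q_1)\big).
$$

*Proof.* Let $\mathcal B'$ be the concentric ball of half the radius, and define
$$
\bar r(x)=\frac{2}{|\mathcal B'|}\int_{\mathcal B}r_s(x)\,ds .
$$
Each term of $r_s(x)$ has the form $r(y_s(x),g)$, where $g$ is one of the entries of $s$. The diffeomorphism $y_s$ maps $P$ into $\Omega$, and its Jacobian is bounded away from zero on $\mathcal B\times P$. Change variables in $x$ at fixed $s$, and then integrate over $s$. This gives $\int_{\mathcal B}\int_Pr_s^2\le C\varepsilon^2$. The bound on $\bar r$ follows from Cauchy–Schwarz.

Now solve
$$
\dot s=-\mathbf A(s,\gamma(t))^{-\top}\alpha(t).
$$
On $\mathcal B$, the right side and its $s$-derivative are at most $C|\alpha(t)|$. For small $\tau$, the solution map $\theta:s(t_0)\mapsto s(t_1)$ is therefore a $C^1$ injection of $\mathcal B'$ into $\mathcal B$. By Liouville's formula, its Jacobian is at least $1/2$.

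Along a solution,
$$
\frac{d}{dt}\,w_{s(t)}\gamma(t)
=Dw_{s}\Big[\sum_j\Big(\alpha_j+\sum_i\dot s_i\mathbf A_{ij}\Big)Y_j(\gamma)\Big]=0 .
$$
Hence $w_{\theta(s)}q_1=w_sq_0$ for every $s\in\mathcal B'$. The two inequalities in (3) give
$$
\Delta(q_1)\le L^{4\ell}\big(\Delta(q_0)+r_s(q_0)+r_{\theta(s)}(q_1)\big).
$$
Average over $s\in\mathcal B'$, and change variables by $\theta$ in the last term. ∎

Let $Y(q)$ be the matrix with columns $Y_j(q)$, and let $Y(q)^+$ be its pseudoinverse. If $\widetilde Z\in\mathcal M_q$ for all $q\in P^2$, define
$$
\|Z\|_Y=\sup_{q\in P^2}|Y(q)^+\widetilde Z(q)| .
$$
This is finite. Near each point, $\widetilde Z$ has analytic coefficients in the $Y_j$, the pseudoinverse selects the coefficients of least norm, and $P^2$ is compact.

**Proposition A.4 (Long paths).** *Let $\Gamma_t$, $0\le t\le1$, be a piecewise smooth path of diffeomorphisms of $M$ with admissible velocity fields $Z_t$. Let $Q'$ be compact. Suppose that for all $t$,*
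$$
\Gamma_t(Q')\subset P,\qquad |\det D\Gamma_t|\ge1/\kappa\ \text{ on }Q',\qquad\text{and}\qquad \int_0^1\|Z_t\|_Y\,dt\le\kappa .
$$
*Then there is a function $\zeta\ge0$ with $\|\zeta\|_{L^2(Q')}\le C\varepsilon$ such that*
$$
\Delta(\Gamma_1q)\le L^N\big(\Delta(\Gamma_0q)+\zeta(q)\big)\qquad\text{for all }q\in Q'\times Q'.
$$
*The constants $N$ and $C$ depend on the path and on $Q'$ only through $\kappa$.*

*Proof.* Choose times $t_k$ that cut $[0,1]$ into $\lceil\kappa/\tau\rceil$ intervals, on each of which $\int\|Z_t\|_Y\,dt\le\tau$. These times do not depend on $q$. On each interval, apply Lemma A.3 to $\gamma(t)=\Gamma_tq$, with the Borel coefficients $\alpha(t)=Y(\gamma(t))^+\widetilde Z_t(\gamma(t))$.

This gives the claim with $N=4\ell\lceil\kappa/\tau\rceil$ and $\zeta=2\sum_k\bar r\circ\Gamma_{t_k}$. The Jacobian bound controls $\|\zeta\|_{L^2(Q')}$. ∎

### A.4 From distances to a predictor

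**Lemma A.5 (Lipschitz extension with pointwise slack).** *Let $f:Q'\to\mathbb R^d$ satisfy*
$$
|f(x)-f(x')|\le\lambda|e(x)-e(x')|+\zeta(x)+\zeta(x')\qquad\text{for all }x,x'\in Q'.
$$
*Then some $2\lambda$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ satisfies $|F(e(x))-f(x)|\le2\zeta(x)$ on $Q'$.*

*Proof.* Discard the points where $\zeta=\infty$. Send each remaining $x$ to
$$
\xi_x=(\lambda e(x),\ \zeta(x)\mathbf 1_x)\in\mathbb R^d\oplus\ell^2(Q').
$$
For $x\ne x'$,
$$
|\xi_x-\xi_{x'}|^2=\lambda^2|e(x)-e(x')|^2+\zeta(x)^2+\zeta(x')^2\ge\tfrac13|f(x)-f(x')|^2 .
$$
So $\xi_x\mapsto f(x)$ is well defined and has a $2$-Lipschitz extension $\bar f$ by Kirszbraun's theorem. Take $F(z)=\bar f(\lambda z,0)$. The point $(\lambda e(x),0)$ lies at distance $\zeta(x)$ from $\xi_x$, which gives the error bound. ∎

*Proof of Theorem 3.1.* Condition (1) at $g=g_0$ gives $Q\subset\Omega$. We can therefore choose a closed ball $I_0\subset I$ about $g_0$ such that
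$$
P=\{\Phi_gx:\ x\in Q,\ g\in J\cup I_0\}
$$
satisfies $\Phi_{g_0}^{-1}(P)\subset\Omega$. Apply Lemma A.2 to this $P$. By Lemma A.1 and compactness, $\|X_g^i\|_Y\le C$ for all $g\in J\cup I_0$.

Given a model, choose $g_1\in I_0$ with $\|r(\cdot,g_1)\|_{L^2(\Omega)}^2\le\varepsilon^2/|I_0|$. Let $g(t)$ follow the broken line from $g_1$ through $g_0$ to $g_\star$. Proposition A.4 applies to $\Gamma_t=\Phi_{g(t)}$ on $Q$, with $\kappa$ independent of $g_1$ and $g_\star$. Together with (2), it gives
$$
\Delta(\Phi_{g_\star}q)\le L^{N+1}\Delta(q)+L^N\big(r(q,g_1)+\zeta(q)\big).
$$
Apply Lemma A.5 to $f=e\circ\Phi_{g_\star}$ and rename $N+1$ as $N$. ∎

*Proof of Corollary 3.2.* Set
$$
F_g(z_0,z_1)=(z_1,p_g(z_0,z_1)),\qquad B_g(z_1,z_2)=(p_g(z_2,z_1),z_1).
$$
Both maps are $L$-Lipschitz. By reversibility, the backward error at $(c_0,c_1)$ equals the forward error at $(c_2,c_1)$. The map $(c_0,c_1)\mapsto(c_2,c_1)$ is a diffeomorphism, and its Jacobian is bounded away from zero on $\Omega\times I$. Hence $\varepsilon\le C\varepsilon_{\rm fw}$. ∎

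## B Transfer of the predictor

This appendix proves Theorem 3.3. We first build one long word that approximates the new law for every analytic family. Imitating it step by step could amplify errors exponentially in its length. Appendix A shows that every suffix of the word nevertheless has a uniformly Lipschitz predictor, and a convex program exploits this.

### B.1 Setup

Choose $\rho<\rho_1<R_1<R$ and $\eta>0$ such that
$$
1-(1+\eta)\frac{\log\rho_1}{\log R_1}>\omega' . \tag{4}
$$
Choose an integer $p\ge1$ with $\rho_1^{\eta p}\ge R_1$. For an integer $m\geq 1$, put
$$
A=2m\rho_1^m,\qquad \beta=AR_1^{-m},\qquad n_0=\lceil A^{1+\eta}\rceil,\qquad h_1=g_\star/n_0 .
$$
Then $\beta\to0$ as $m\to\infty$. In this appendix, $C$ may depend on $L$ but not otherwise on the model, and it never depends on $m$.

Let $V_t$ be the open $t$-neighborhood of $S^+$ in $\mathbb C^n$. Fix $\delta>0$ so small that:

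- the real points of $V_{4\delta}$ lie in $M$;
- the extension of $X$ is holomorphic near $\overline{E_{R_1}}\times\overline{V_{4\delta}}$ and agrees with $X$ at the real points with $g\in[-1,g_\star]$;
- the set $P=\{y\in\mathbb R^n:\operatorname{dist}(y,S^+)\le\delta/2\}$ satisfies $\Phi_0^{-1}(P)\subset\Omega$.

We apply Appendix A with this $P$ and $g_0=0$. Note that $\varepsilon\le\sqrt2\,\bar\varepsilon$.

### B.2 A word that works for every law

**Lemma B.1 (Extrapolating word).** *For large $m$ there are words $W_0,\dots,W_{n_0-1}$, each with $3^{p-1}m$ moves. Their parameters lie in $I$ and do not depend on $\Phi$. They satisfy:*

1. *In each $W_i$, the sum of $|b-a|$ over its moves $\Lambda(a,b)$ is at most $CA^{-\eta}$.*
2. *Each $W_i$ is the flow from time $ih_1$ to time $(i+1)h_1$ of an admissible field $Z_t$. This field is smooth in $t$ on each such interval, extends holomorphically to $V_\delta$, and satisfies $\sup_{V_\delta}|Z_t-X_t|\le C\beta$.*

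*Proof.* **Interpolation.** Let $\mathsf T_k$ be the Chebyshev polynomials, and let $g_1,\dots,g_m$ be the zeros of $\mathsf T_m$. The Lagrange basis at these nodes is
$$
l_j(s)=\frac1m\Big(1+2\sum_{k=1}^{m-1}\mathsf T_k(g_j)\mathsf T_k(s)\Big).
$$
Since $|\mathsf T_k|\le\rho_1^k$ on $E_{\rho_1}$, we have $\sum_j|l_j|\le A$ there. Put $\bar X_s=\sum_jl_j(s)X_{g_j}$.

The $k$th Chebyshev coefficient of $g\mapsto X_g$ is at most $CR_1^{-k}$ on $V_{4\delta}$. Truncating below degree $m$ therefore leaves an error of at most $CR_1^{-m}$ at the nodes and $C(\rho_1/R_1)^m$ on $E_{\rho_1}$. Interpolation reproduces the truncation, so
$$
|\bar X_s-X_s|\le C\beta\qquad\text{on }E_{\rho_1}\times V_{4\delta}. \tag{5}
$$
In particular, $\bar X$ is bounded uniformly in $m$.

**A first-order scheme.** Let $\phi_h$ be the flow of the field $(\bar X_s(x),1)$ in the variables $(x,s)$. Define
$$
\Theta_h(x,s)=\Big(\Lambda\big(g_m,g_m+hl_m(s)\big)\circ\dots\circ\Lambda\big(g_1,g_1+hl_1(s)\big)(x),\ s+h\Big).
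$$
For complex arguments, $\Lambda(a,b)$ means the solution map of $dy/dg=X_g(y)$ along the segment from $a$ to $b$. Since $\partial_b\Lambda(a,b)=X_a$ at $b=a$, we have $\Theta_h=\phi_h+O(h^2)$.

**Raising the order.** Put $\Theta^{(1)}=\Theta$ and
$$
\Theta_h^{(k+1)}=\Theta^{(k)}_{uh}\circ\big(\Theta^{(k)}_{vh}\big)^{-1}\circ\Theta^{(k)}_{uh},
\qquad u=\frac1{2-2^{1/(k+1)}},\quad v=2^{1/(k+1)}u .
$$
These numbers satisfy $2u-v=1$ and $2u^{k+1}=v^{k+1}$.

Suppose $\Theta_h^{(k)}=\phi_h+h^{k+1}\mathcal R+O(h^{k+2})$. Its inverse is then $\phi_{-h}-h^{k+1}\mathcal R+O(h^{k+2})$. The leading errors of the three factors add, so
$$
\Theta_h^{(k+1)}=\phi_h+(2u^{k+1}-v^{k+1})h^{k+1}\mathcal R+O(h^{k+2})=\phi_h+O(h^{k+2}).
$$

Let $W_{s,h}$ and $\bar W_{s,h}$ be the $x$-components of $\Theta_h^{(p)}(\cdot,s)$ and $\phi_h(\cdot,s)$. Their difference vanishes to order $p+1$ at $h=0$. The map $W_{s,h}$ is a word of $3^{p-1}m$ moves. Each move has one parameter $g_j$ and one parameter $g_j+\lambda h\,l_j(s+\lambda'h)$, where $\lambda,\lambda'$ are real and bounded in terms of $p$.

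**Uniform estimates.** Take $s\in[0,g_\star]$ and complex $|h|\le c/A$, where $c$ is a small constant independent of $m$. Then every $s+\lambda'h$ lies in $E_{\rho_1}$. The moves therefore satisfy
$$
\sum|b-a|\le CA|h|, \tag{6}
$$
and all parameters lie in $E_{R_1}$. For small $c$, it follows that $W_{s,h}$, $W_{s,h}^{-1}$ and $\bar W_{s,h}$ are holomorphic in $(h,x)$ for $x\in V_{2\delta}$ and move points by less than $\delta/2$.

The Schwarz lemma and Cauchy's estimate now give, for $|h|\le c/(2A)$,
$$
|W_{s,h}-\bar W_{s,h}|\le C(A|h|)^{p+1},\qquad
|\partial_hW_{s,h}-\partial_h\bar W_{s,h}|\le CA(A|h|)^p .
$$
We have $\partial_h\bar W_{s,h}=\bar X_{s+h}\circ\bar W_{s,h}$, and $D\bar X$ is bounded on $V_{3\delta}$. Combining these facts with (5) gives
$$
\big|(\partial_hW_{s,h})\circ W_{s,h}^{-1}-X_{s+h}\big|\le C\beta+CA(A|h|)^p\qquad\text{on }V_\delta .
$$

**The words.** For $0\le h\le h_1$ we have $Ah\le g_\star A^{-\eta}$, which tends to zero. Moreover,
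$$
A(Ah)^p\le CA\rho_1^{-m\eta p}\le C\beta .
$$
Take $W_i=W_{ih_1,h_1}$ and $Z_{ih_1+h}=(\partial_hW_{ih_1,h})\circ W_{ih_1,h}^{-1}$. These fields are velocities of paths of words, so they are admissible. This proves property 2, and (6) gives property 1.

Finally, the nodes lie at distance at least $1/(2m^2)$ from $\pm1$, while $A^{-\eta}$ decays exponentially. All parameters therefore lie in $I$ for large $m$. ∎

Write
$$
W_{n_0-1}\circ\dots\circ W_0=\Lambda_{n_w}\circ\dots\circ\Lambda_1,\qquad \Lambda_k=\Lambda(a_k,b_k),\qquad n_w\le CmA^{1+\eta}.
$$
Let $\Sigma_k=\Lambda_{n_w}\circ\dots\circ\Lambda_{k+1}$ be the suffix after move $k$, with $\Sigma_{n_w}=\mathrm{id}$.

### B.3 Every suffix has a stable predictor

Let $S'$ be a compact neighborhood of $S$, so small that $\Phi_t\Phi_s^{-1}(S')\subset V_{\delta/4}$ for all $s,t\in[0,g_\star]$.

**Lemma B.2 (Suffix predictors).** *For large $m$ and all $0\le k\le n_w$, there are $C$-Lipschitz maps $\Psi_k^\ast$, with $\Psi^\ast_{n_w}=\mathrm{id}$, such that*
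$$
\|\Psi_k^\ast\circ e-e\circ\Sigma_k\|_{L^2(S')}\le C\bar\varepsilon .
$$

*Proof.* Let $\mathcal H$ be the space of bounded holomorphic fields $Z$ on $V_\delta$ that are real at real points and satisfy $\widetilde Z\in\mathcal M_q$ for all $q\in P^2$. As in Lemma A.1, the membership conditions are linear equations on Taylor coefficients. They are closed in the supremum norm, so $\mathcal H$ is a Banach space.

The linear maps $Z\mapsto Y(q)^+\widetilde Z(q)$, for $q\in P^2$, are each continuous. They are pointwise bounded because $\|Z\|_Y<\infty$. The uniform boundedness principle gives
$$
\|Z\|_Y\le C\sup_{V_\delta}|Z|\qquad\text{for all }Z\in\mathcal H. \tag{7}
$$

Join the identity to $\Sigma_k$ by a path with two stages.

1. Finish the current block $W_i$ move by move, following $X_g$ from $a$ to $b$ in each move. By Lemma B.1(1), the velocity in this stage has total supremum norm at most $CA^{-\eta}$.
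2. Follow $Z_t$ from the end of that block to $t=g_\star$.

By Lemma B.1(2) and Grönwall's inequality, the path of any $y\in S'$ stays within $C(A^{-\eta}+\beta)$ of a true trajectory $\Phi_t\Phi_s^{-1}y$. For large $m$ it therefore stays in $P$.

The velocity fields are admissible, and the time integral of their supremum on $V_\delta$ is at most $C$. Inequality (7) then bounds $\int\|\cdot\|_Y$. Cauchy's estimate and Liouville's formula bound the Jacobians above and below. Proposition A.4 thus applies with one $\kappa$ for all $k$ and $m$, and Lemma A.5 supplies $\Psi_k^\ast$. ∎

### B.4 The rule and its error

**The rule.** Set $m=\lceil\log(1/\bar\varepsilon)/\log R_1\rceil$ and $\widehat\Lambda_k=F_{b_k}\circ B_{a_k}$. For Lipschitz maps $\Psi_0,\dots,\Psi_{n_w}$ with $\Psi_{n_w}=\mathrm{id}$, define the convex objective
$$
\mathcal J(\Psi)=\sum_{k=1}^{n_w}\big\|\Psi_{k-1}-\Psi_k\circ\widehat\Lambda_k\big\|_{L^2(e_*\nu)}
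+n_w\bar\varepsilon\,\max_k\operatorname{Lip}(\Psi_k).
$$
Its infimum is positive. Choose $\Psi$ within a factor two of the infimum, and return
$$
\widehat F=\Psi_0\circ F_0 .
$$
If $\bar\varepsilon$ is too large for the word to be defined within the band, return $F_0$.

*Proof of Theorem 3.3(a).* Take $\bar\varepsilon$ small, so that $m$ is large.

**One move.** For $y\in S$ and $x=\Phi_{a_k}^{-1}y$,
$$
|\widehat\Lambda_k(e(y))-e(\Lambda_ky)|\le L\,r(x,a_k)+r(x,b_k).
$$
By (Z1) and a change of variables,
$$
\|\widehat\Lambda_k\circ e-e\circ\Lambda_k\|_{L^2(\nu)}\le C\bar\varepsilon . \tag{8}
$$

**The value of the program.** We omit composition signs. Since $\Sigma_{k-1}=\Sigma_k\Lambda_k$,
$$
\Psi^\ast_{k-1}e-\Psi^\ast_k\widehat\Lambda_ke
=(\Psi^\ast_{k-1}e-e\Sigma_{k-1})+(e\Sigma_k-\Psi_k^\ast e)\Lambda_k
+(\Psi_k^\ast e\Lambda_k-\Psi_k^\ast\widehat\Lambda_ke).
$$
For large $m$, each $\Lambda_k$ maps $S$ into $S'$ with Jacobian close to one. By Lemma B.2 and (8), each of the three terms has $L^2(\nu)$ norm at most $C\bar\varepsilon$. Hence
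$$
\mathcal J(\Psi)\le2\mathcal J(\Psi^\ast)\le Cn_w\bar\varepsilon .
$$
In particular, $\operatorname{Lip}(\Psi_k)\le C$ for every $k$.

**Telescoping.** For $x\in Q$, let $y_0=\Phi_0x$ and $y_k=\Lambda_ky_{k-1}$. Each prefix of the word consists of a flow of $Z_t$ followed by part of one block. The Grönwall and Liouville estimates used in Lemma B.2 therefore give three facts:

- each $y_k$ lies within $C(A^{-\eta}+\beta)$ of $\Phi_tx$ for some $t\in[0,g_\star]$;
- the Jacobian of $x\mapsto y_k$ is bounded away from zero, uniformly in $k$ and $m$;
- $|y_{n_w}-\Phi_{g_\star}x|\le C\beta$, since the full word contains no partial block.

By the first two facts and (Z1), every Borel $f$ satisfies $\|f(y_k)\|_{L^2(Q)}\le C\|f\|_{L^2(\nu)}$. Now write
$$
\Psi_0(e(y_0))-e(y_{n_w})=\sum_{k=1}^{n_w}\big[\Psi_{k-1}(e(y_{k-1}))-\Psi_k(e(y_k))\big].
$$
In the $k$th summand, add and subtract $\Psi_k(\widehat\Lambda_k(e(y_{k-1})))$. One resulting term is the $k$th residual in $\mathcal J$. The other is controlled by (8) and the Lipschitz bound on $\Psi_k$. The sum therefore has $L^2(Q)$ norm at most $Cn_w\bar\varepsilon$.

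Replacing $e(y_0)$ by $F_0(e(x))$ costs $C\bar\varepsilon$, because (Z1) gives $Q\subset\Omega$. Replacing $e(y_{n_w})$ by $e(\Phi_{g_\star}x)$ costs $C\beta$, because $e$ is Lipschitz.

**The exponent.** Our choice of $m$ gives $\beta\le A\bar\varepsilon$ and $A\le Cm\,\bar\varepsilon^{-\log\rho_1/\log R_1}$. The total error is thus at most
$$
C(n_w\bar\varepsilon+\beta)\le Cm^{2+\eta}\,\bar\varepsilon^{\,1-(1+\eta)\log\rho_1/\log R_1}.
$$
Since $m=O(\log(1/\bar\varepsilon))$, inequality (4) finishes the proof. ∎

### B.5 The lower bound

*Proof of Theorem 3.3(b).* Let $M=\mathbb R$, $G=E_R\cap\mathbb R$, $Q=[0,1]$ and $n_j=2^j$. For signs $\varsigma_j=\pm1$, define
$$
\Phi_g(x)=x+f(g),\qquad f(g)=\sum_{j\ge1}\varsigma_jR^{-n_j}\mathsf T_{n_j}(g).
$$
The series converges locally uniformly on $E_R$, so (Z2) holds. It is bounded on $[-1,g_\star]$ uniformly in the signs. We can therefore fix a uniform distribution $\nu$ on an interval, and a bounded interval $\Omega$, that satisfy (Z1) for all signs.

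Let $f_k$ be the sum over $j<k$. The $k$th model has
$$
e=\mathrm{id},\qquad F_g(z)=z+f_k(g),\qquad B_g(z)=z-f_k(g).
$$
It satisfies $\varepsilon_\infty\le\bar\varepsilon_k:=C_1R^{-n_k}$, where $C_1$ does not depend on the signs. The rule's output $\widehat F_k$ thus depends only on $\varsigma_1,\dots,\varsigma_{k-1}$.

Choose the signs inductively. By the triangle inequality, one choice of $\varsigma_k$ gives
$$
\|\widehat F_k(x)-x-f_{k+1}(g_\star)\|_{L^2(Q)}\ge R^{-n_k}\mathsf T_{n_k}(g_\star)\ge\tfrac12(\rho/R)^{n_k}.
$$
The later terms change $f(g_\star)$ by $O((\rho/R)^{2n_k})$. For large $k$, the error is therefore at least
$$
\tfrac14(\rho/R)^{n_k}=\tfrac14R^{-\omega n_k}=c\,\bar\varepsilon_k^{\,\omega}. \qquad∎
$$

## C Rollout horizon and counterexamples

### C.1 Free flight

*Proof of Proposition 4.1.* For every integer $k$, the map $T_g^k$ sends $(y,v)$ to $(y+kv-gk^2/2,\ v-gk)$. Hence $T_a^{-K}T_b^K$ and $T_b^KT_a^{-K}$ fix $c$ and translate $(y,v)$ by
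$$
(b-a)(K^2/2,\,-K)\qquad\text{and}\qquad(b-a)(-K^2/2,\,-K),
$$
respectively.

Put $\vartheta=g_\star-\mu$. The map $T_{g_\star}$ is translation by $(\vartheta/2,-\vartheta)$ followed by $T_\mu$. We obtain this translation by letting the increments $b-a$ sum to $\vartheta(K+1)/(2K^2)$ over maps of the first type and to $\vartheta(K-1)/(2K^2)$ over maps of the second type.

Each increment may have size up to $2\sigma$, so at most $\kappa/2+2$ such maps are needed. Including $T_\mu$, this uses at most $\kappa+5$ trained iterates. Each iterate multiplies the existing error by at most $L$ and adds at most $\epsilon$. This proves the upper bound.

For the lower bound, let $c=(t,\chi)\in\mathbb R\times[-1,1]$ and $\psi(t,\chi)=(t+1,\chi)$. Assume $\vartheta>0$, since the other sign is symmetric. The coordinate $u=-v-\mu t$ increases by $g-\mu$ in each frame. Take
$$
e=\Big(u,\ \epsilon\chi\max\{[u/(K\sigma)]_L,\,0\}\Big),\qquad
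F_g(u,z)=\big(u+g-\mu,\ L^{(g-\mu)/(K\sigma)}z\big),
$$
and $B_g=F_g^{-1}$. The required iterates are $L$-Lipschitz. Their error is at most $\epsilon$, because for $|s|\le1$ and $\xi>0$,
$$
|(L^s\xi-1)_+-L^s(\xi-1)_+|\le|L^s-1|\le L-1 .
$$
Two states with $u=0$ and $\chi=\pm1$ have the same latent. Under $g_\star$, their next latents differ by $2\epsilon[\kappa]_L$. Every predictor therefore errs by at least $\epsilon[\kappa]_L$ on one of them. ∎

### C.2 When the encoder does not transfer

*Proof of Proposition 4.2.*

**1. Forward prediction only.** Let $\Phi_g(u)=u+g$, $I=(0,1)$ and $e(u)=\min(u,0)$. The predictor $F_g(z)=\min(z+g,0)$ is exact on the band. For $g_\star<0$, all states $u\in(0,-g_\star)$ have latent zero, but their next latents $u+g_\star$ are distinct.

**2. Surplus context.** Keep the same law, take $I=(1,2)$, and let
$$
e(u)=\min(u,0)+\max(u-1,0).
$$
For $g\in I$, the function $u\mapsto e(u-g)+e(u)$ has slope at least one, because the two flat intervals are disjoint. Two consecutive latents therefore determine the state in a Lipschitz way. This gives exact Lipschitz predictors in both directions.

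Now fix a context length $H$ and take $0<g_\star<1/H$. Every state $u\in(1-g_\star,1)$ has a history of $H$ zero latents, but the next latents $u+g_\star-1$ are distinct.

**3. A law that is only smooth.** Let $\Phi_g(u,c)=(u+b(g)c,\ c)$, where $b$ is smooth, vanishes on $I$, and has $b(g_\star)\ne0$. The encoder $e(u,c)=u$ with identity predictors is exact on the band. At $g_\star$, the next latent depends on the discarded coordinate $c$. ∎
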